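# Verifying Sparse Constraint Satisfaction from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a noisy interactive proof of proximity, introduced by Amit, Goldwasser and Rothblum, the prover and the verifier hold independently corrupted copies of the input and know only a bound on the noise rate. Under a cryptographic assumption, this model has no general sublinear protocol even for $\mathsf{NC}^1$.

We show that it nevertheless supports semidefinite programming. Consider any bounded-degree constraint satisfaction problem, given by tables whose entries are subject to noise. For every constant accuracy there is a constant noise rate at which a polynomial-time prover can certify, in one message, that the basic semidefinite relaxation has a solution of a claimed cost. With $n$ variables and any $2\le\ell\le n$, the message has $O(n\log\ell/\ell)$ bits and the verifier makes $\ell^{O(1)}$ queries. Both costs can therefore be $n^{1-\Omega(1)}$. The main tool is a local algorithm of radius $O(\log \ell)$ that is shown an $O(1/\ell)$ fraction of a solution and builds an approximate semidefinite solution that is nearly as good.

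This leads to an unconditional dichotomy for bounded-degree satisfiability. A template of bounded width has noisy proofs of complexity $n^{1-\Omega(1)}$ at a sufficiently small constant noise rate. Every other template, for some degree and proximity parameter, requires linear queries or linear communication under every positive constant bound on the unknown noise rate.

## 1 Introduction

What can be proved about data that the prover and the verifier each see through their own noise? Amit, Goldwasser and Rothblum [AGR26] posed this question for interactive proofs of proximity (IPPs) [RVW13]. In an IPP, the verifier makes few queries, exchanges few bits with the prover, and must reject inputs that are far from the language.

Their general answer for the full model, where both parties are noisy and the exact rate is unknown, is negative. Assuming exponentially hard pseudorandom generators in $\mathsf{NC}^1$, some language in $\mathsf{NC}^1$ needs linear communication. They do obtain protocols for particular problems, such as Hamming weight and permutations. Those protocols make so few queries that the verifier is likely to meet no corrupted entry at all. It remained unclear whether a broad class of problems can be verified when the verifier does meet the noise.

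Sparse constraint satisfaction problems (CSPs) are a natural test. The obvious proof, a good assignment, tolerates noise but has linear length. General-purpose IPPs [RVW13, RR20] are short, but they check algebraic claims about the input that corrupted entries falsify.

We give proofs that are both short and noise tolerant, and that match the basic semidefinite relaxation of every bounded-degree CSP. We then determine exactly which templates admit sublinear noisy proofs of satisfiability.

### 1.1 The Setting

A *template* $\Gamma$ is a finite set of relations over a finite domain. An instance applies these relations to tuples of $n$ variables, and each variable occurs in at most $\Delta$ constraints. The input is a table listing the constraints and, for each variable, the constraints containing it.

We use the function-oracle noise of [AGR26, Theorem 4.6]. Each entry of each party's table is corrupted independently with probability $\eta$. Corrupted entries take arbitrary values and then stay fixed. The honest parties know only a bound $\eta_b\ge\eta$, whereas a cheating prover is unbounded and knows the clean input.

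Let $\mathsf{cost}(x)$ be the least number of constraints of $x$ violated by an assignment, divided by $\Delta n$. Let $\mathsf{sdp}(x)\le \mathsf{cost}(x)$ be the corresponding optimum of the *basic SDP*. Under the Unique Games Conjecture, improving on the integrality gap of this relaxation on general instances is NP-hard for every template [Rag08].

### 1.2 Results

#### 1.2.1 Noisy IPPs for the Basic SDP

**Theorem 1.1** (Informal version of Theorem 4.1). *For every template, degree bound and $\varepsilon>0$, there is a constant $\eta_b>0$ with the following property. For every threshold $\theta$ and every $2\le\ell\le n$, a one-message noisy IPP accepts when $\mathsf{sdp}(x)\le\theta$ and rejects when $\mathsf{sdp}(x)\ge\theta+\varepsilon$. The message has $O(n\log\ell/\ell)$ bits, the verifier makes $\ell^{O(1)}$ queries, and the honest prover runs in polynomial time.*

The tolerated noise rate does not depend on $\ell$. Taking $\ell$ to be a large constant gives constant query complexity with a message of $\delta n$ bits, for any fixed $\delta>0$. Taking $\ell$ to be a small power of $n$ gives $O(n^{0.01})$ queries and a message of $n^{1-\Omega(1)}$ bits.

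For example, large cuts in bounded-degree regular graphs can be certified at these costs within the Goemans–Williamson factor $0.878$ (Corollary 4.2). Without a prover, even testing bipartiteness of a noiseless graph takes $\Omega(\sqrt n)$ queries [GR02].

The protocol rests on a statement about local computation.

**Theorem 1.2** (Informal version of Theorem 3.3). *Fix a template, a degree bound and $\varepsilon>0$. There is a local algorithm of radius $O(\log\ell)$ that works on every instance and for every assignment $a$. Given a random $O(1/\ell)$ fraction of the indicator vector of $a$, it outputs, with probability $0.99$, a nearly feasible solution of the basic SDP whose cost exceeds that of $a$ by at most $\varepsilon$.*

No expansion or randomness of the instance is assumed. The algorithm does not try to recover $a$, which may be impossible.

#### 1.2.2 A Dichotomy for Satisfiability

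A template has *bounded width* if local consistency checking decides its satisfiability. Examples are 2-coloring, 2SAT and Horn 3SAT. Systems of three-variable linear equations over $\mathbb Z_p$ do not have bounded width, and neither does 3SAT.

**Theorem 1.3** (Informal version of Theorem 5.1). *Let $\Gamma$ be a template.*

1. *If $\Gamma$ has bounded width, then for every degree bound and proximity parameter, satisfiability has a noisy IPP with $n^{1-\Omega(1)}$ queries and communication, for some constant $\eta_b>0$.*
2. *Otherwise, for some degree bound and proximity parameter, and for every constant $\eta_b>0$, every noisy IPP for satisfiability needs $\Omega(n)$ queries or $\Omega(n)$ communication.*

The lower bound needs no computational assumption, and it allows private coins and any number of rounds. Noise changes where the boundary lies: linear equations over $\mathbb Z_p$ are in $\mathsf{NC}$, so they have noiseless IPPs of complexity $\widetilde O(\sqrt n)$ [RR20].

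**Scope.** Theorem 1.1 certifies that a good SDP solution exists; it does not certify that none exists. The saving in the exponent depends on the template, the degree and the accuracy, and we have not optimized it. We do not claim that the message is shorter than the query complexity of the best tester. The lower bound uses the verifier's ignorance of its exact noise rate.

### 1.3 Technical Overview

**A quadratic problem.** A primal–dual iteration reduces the SDP to a constant number of tasks of the following kind. We are given a sparse symmetric $N\times N$ matrix $M$ and a random $1/\ell$ fraction of a hidden vector $z\in[-1,1]^N$. We must locally construct a matrix $Y\succeq0$ with bounded entries such that $\langle M,Y\rangle$ is nearly as large as $z^\top Mz$.

After rescaling, the sample equals $z$ plus an error of variance at most $\ell$ in every direction. Suppose that $M$ has far fewer than $N/\ell$ noticeably positive eigenvalues. Projecting onto their eigenspaces removes almost all of the error and keeps the part of $z$ that contributes positively to $z^\top Mz$. A polynomial in $M$ of degree $O(\log\ell)$ approximates this projection, and such a polynomial is local.

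**Peeling.** In general $M$ has many positive eigenvalues, and their eigenvectors may concentrate on small sets at many different scales. We delete coordinates until few such eigenvalues remain, and we pay for each deletion with a gain in the objective. Handling the scales one after another would cost too much radius. Radius $\log^2\ell$, for instance, would give no polynomial saving.

We handle all scales in a single power iteration, started from the identity matrix. Each coordinate has a fixed capacity and is deleted once the total mass that has reached it exceeds that capacity. The accumulated iterates form a bounded positive semidefinite matrix, which pays for all deletions.

To count the surviving eigenvalues, we read the iteration *backwards*. In that direction the set of live coordinates grows, so Rayleigh quotients never decrease. Every surviving eigenvector with a noticeably positive eigenvalue is therefore amplified exponentially. The total mass is $O(N)$, so only $Ne^{-\Omega(T)}$ of them can remain after $T$ steps.

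**Why noise is harmless.** The prover samples a solution of its own noisy instance. That solution is also good for the verifier's instance, because the two share most constraints. Everything else is computed by the verifier from its own view. Whatever the message, this computation defines a single positive semidefinite matrix, which gives soundness.

**The lower bound.** A template without bounded width can simulate linear equations. Satisfiable right-hand sides of an expanding system are $\Omega(n)$-wise independent, while random right-hand sides are far from satisfiable. A cheap protocol would give a small nonnegative factorization of a matrix of acceptance probabilities. A recent theorem of Pelleriti and Pokutta [PP26] rules this out.

### 1.4 Related Work

**Testing CSPs.** Yoshida [Yos11] showed that, in the bounded-degree model, constant-query algorithms match the basic *linear* relaxation, and that beating its integrality gap requires $\Omega(\sqrt n)$ queries. Theorem 1.1 shows that $\delta n$ bits of untrusted help raise this to the basic SDP.

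For testing satisfiability without noise or a prover, Fei [Fei25] proved a linear lower bound for every template of unbounded width, extending [BOT02]. Yoshida [Yos26] gave sublinear testers for bounded width. Theorem 1.3 finds the same boundary, with an upper bound that tolerates constant noise and a lower bound that withstands a prover. One-message proofs of proximity were introduced by Gur and Rothblum [GR18].

**Sampling and spectral methods.** Extending an assignment from a sample is classical for dense instances [AKK99]. A vanishing fraction of labels is also known to help local algorithms in random block models [KMS16]. Fan and Montanari [FM17] study how well local algorithms solve a graph SDP.

The division into few large eigenvalues and exploitable local structure comes from Arora, Barak and Steurer [ABS15], and also underlies the subexponential linear programs of [HST20]. Our peeling lemma provides such a division for signed matrices, with a radius independent of $n$. The outer iteration is a standard primal–dual scheme [Zin03, AK16]. The repair of nearly feasible solutions follows Raghavendra and Steurer [RS09].

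**Lower bounds.** The analytic part of our lower bound is the theorem of [PP26], which builds on Kothari and Lin [KL26] and which we use as a black box. Comparing completeness at one noise rate with soundness at another is the idea of [AGR26, Theorem 3.4].

**Organization.** Section 2 gives the definitions. Section 3 constructs the local algorithm, and Section 4 turns it into a protocol. Section 5 proves the dichotomy. Appendix A proves the repair lemma.

## 2 Definitions

We write $\langle A,B\rangle$ for the entrywise inner product, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|A\|_1$ for the sum of the absolute values of the entries. The map $\mathrm{clip}_H$ moves each entry to the nearest point of $[-H,H]$, and $t_+=\max(t,0)$.

Throughout, $\Gamma$ is a template with domain $D$ and arities between $1$ and $k$, and $\Delta$ is a degree bound.

### 2.1 Instances and Noisy IPPs

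**Definition 2.1** (Tables). *A table on $n$ variables has $m=\Delta n$ slots and the following $(k+2)m$ entries:*

- *$\mathsf{rel}(e)\in\Gamma\cup\{\bot\}$ for $e\in[m]$;*
- *$\mathsf{var}(e,i)\in[n]$ for $e\in[m]$ and $i\in[k]$;*
- *$\mathsf{inc}(v,j)\in[m]$ for $v\in[n]$ and $j\in[\Delta]$.*

*Slot $e$ is a* constraint *if $\mathsf{rel}(e)$ is a relation, say of arity $r$, and each of $\mathsf{var}(e,1),\dots,\mathsf{var}(e,r)$ lists $e$ among its $\mathsf{inc}$ entries. The constraint applies $\mathsf{rel}(e)$ to these variables, and $S_e$ denotes the set of them.*

Every table, however corrupted, describes an instance of degree at most $\Delta$, and every such instance has a table. Changing one entry affects at most two slots.

Let $\mathsf{SAT}(\Gamma,\Delta)$ be the set of tables with $\mathsf{cost}(x)=0$. A table is *$\varepsilon$-far* if it differs from every member of this set in more than an $\varepsilon$ fraction of its entries. Such a table has $\mathsf{cost}(x)>\varepsilon$, since a violated constraint can be erased by changing one entry.

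**Definition 2.2** (Noisy IPP). *In an $\eta_b$-noisy IPP for a promise problem on tables, the prover holds a table $x^{\mathcal P}$ and the verifier has query access to a table $x^{\mathcal V}$. Each is obtained from $x$ by corrupting every entry with probability $\eta$, independently across entries and parties. Corrupted entries receive arbitrary values before the parties toss any coins. The following must hold for every $\eta\in[0,\eta_b]$, which is not given to the honest parties.*

- ***Completeness.*** *On a yes-instance $x$, the honest prover makes the verifier accept with probability at least $2/3$.*
- ***Soundness.*** *On a no-instance $x$, no prover, even one that knows $x$ and $\eta$, makes the verifier accept with probability more than $1/3$.*

*An $(\varepsilon,\eta_b)$-noisy IPP for $\mathsf{SAT}(\Gamma,\Delta)$ takes the $\varepsilon$-far tables as its no-instances.*

### 2.2 The Basic SDP

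Let $N=n|D|$, and identify $[N]$ with $[n]\times D$. For an assignment $a\in D^{S_e}$, define a vector $\phi(a)$ indexed by $\{0\}\cup(S_e\times D)$ by
$$\phi(a)_0=1,\qquad \phi(a)_{(v,c)}=\mathbf 1[a_v=c].$$
Its dimension is at most $s:=1+k|D|$. For a distribution $\mu_e$ on $D^{S_e}$, let $\mathrm{Mom}(\mu_e)=\mathbb E_{a\sim\mu_e}[\phi(a)\phi(a)^\top]$, and let $\mathrm{viol}(\mu_e)$ be the probability that $a$ violates $e$.

**Definition 2.3** (Basic SDP). *A* candidate *$(X,\mu)$ consists of a matrix $X\succeq0$ indexed by $\{0\}\cup[N]$ with $X_{00}=1$, and a distribution $\mu_e$ on $D^{S_e}$ for each constraint $e$. Let $X[e]$ be the principal submatrix on $\{0\}\cup(S_e\times D)$.*

*The candidate is* feasible *if $X[e]=\mathrm{Mom}(\mu_e)$ for all $e$. The value $\mathsf{sdp}(x)$ is the minimum of the cost $\frac1m\sum_e\mathrm{viol}(\mu_e)$ over feasible candidates.*

For a penalty $P\ge1$, the *penalized cost* of a candidate is
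$$\Phi_x(X,\mu)=\frac1m\sum_e\Big(\mathrm{viol}(\mu_e)+P\,\big\|X[e]-\mathrm{Mom}(\mu_e)\big\|_1\Big).$$

The next lemma is proved in Appendix A.

**Lemma 2.4** (Repair).

1. *If tables $x$ and $x'$ differ in at most $\nu m$ entries, then $|\mathsf{sdp}(x)-\mathsf{sdp}(x')|\le2k\Delta\nu$.*
2. *For every $\zeta>0$ there is an integer $P=P(\Gamma,\Delta,\zeta)$ such that $\mathsf{sdp}(x)\le\Phi_x(X,\mu)+\zeta$ for every table and every candidate.*

## 3 A Local Algorithm for the Basic SDP

Fix a graph on $[N]$. A symmetric matrix $M$ is *normalized* if its off-diagonal entries are supported on the edges and $\sum_v|M_{uv}|\le1$ for every $u$. Its eigenvalues then lie in $[-1,1]$. For $U\subseteq[N]$, let $\Pi_U$ be the projection onto the coordinates in $U$.

A deterministic procedure is *$r$-local* if its output at an index $u$, or at a pair $(u,v)$ of equal or adjacent indices, is determined by the input within distance $r$ of $u$. Our procedures define full matrices, but only these entries are ever evaluated.

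### 3.1 Peeling

**Lemma 3.1** (Peeling). *Let $\xi\in(0,1/10]$ and let $T\geq 0$ be an integer. There is a $(T+1)$-local procedure that, given a normalized $M$, outputs a set $U\subseteq[N]$ and a matrix $W\succeq0$ with entries in $[-2/\xi,2/\xi]$, such that:*

1. *$\langle M,W\rangle\ge2(N-|U|)-\xi N$;*
2. *at most $2\xi^{-3}(1+\xi^2/2)^{-2T}N$ eigenvalues of $\Pi_UM\Pi_U$ are $3\xi$ or larger.*

*Proof.* Let $\Lambda=2\xi^{-3}$ and $B=I+\frac\xi2(M-2\xi I)$. The matrix $M-2\xi I$ has operator norm at most $2$, so $B\succeq0$ and
$$B^2\preceq(1-\xi^2)I+\xi M. \tag{1}$$

Write $K(u)$ for row $u$ of a matrix $K$. Starting from $K_0=I$, define for $t=0,\dots,T$
$$U_t=\Big\{u:\sum_{i\le t}\|K_i(u)\|^2\le\Lambda\Big\},\qquad L_t=\Pi_{U_t}K_t,\qquad K_{t+1}=BL_t .$$
The output is
$$U=U_T,\qquad W=\xi^2\sum_{t=0}^TL_tL_t^\top .$$

By induction, $K_t(u)$ and the membership of $u$ in $U_t$ depend only on the rows of $M$ within distance $t$ of $u$. This gives locality. The sets $U_t$ decrease, so $W_{uu}\le\xi^2\Lambda=2/\xi$. Since $W\succeq0$, the same bound holds for the absolute value of every entry.

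**The gain.** By (1) and $\|L_t\|\le\|K_t\|$,
$$\|K_{t+1}\|^2\le(1-\xi^2)\|K_t\|^2+\xi\langle M,L_tL_t^\top\rangle .$$
We sum over $t$ and use $\|K_0\|^2=N$. Every $u\notin U$ contributes more than $\Lambda$ to $\sum_{t\le T}\|K_t\|^2$, so
$$\xi\sum_{t=0}^T\langle M,L_tL_t^\top\rangle\ \ge\ \xi^2\sum_{t=0}^T\|K_t\|^2-N\ \ge\ \xi^2\Lambda(N-|U|)-N .$$
Multiplying by $\xi$ gives Item 1.

**The remaining eigenvalues.** Put $\lambda=1+\xi^2/2$. Let $w$ be a unit eigenvector of $\Pi_UM\Pi_U$ with eigenvalue at least $3\xi$. Then $w$ is supported on $U_T$ and $w^\top Bw\ge\lambda$.

Define $w_T=w$ and $w_{t-1}=\Pi_{U_{t-1}}Bw_t$, so that $w_0=L_T^\top w$. We show by downward induction on $t$ that
$$w_t^\top Bw_t\ge\lambda\|w_t\|^2\qquad\text{and}\qquad\|w_t\|\ge\lambda^{T-t}.$$

Assume both inequalities for $t$. Let $C=\Pi_{U_{t-1}}B\Pi_{U_{t-1}}\succeq0$. Since $w_t$ is supported on $U_t\subseteq U_{t-1}$, we have $w_{t-1}=Cw_t$. The numbers $c_i=w_t^\top C^iw_t$ satisfy $c_i^2\le c_{i-1}c_{i+1}$ by Cauchy–Schwarz. Hence
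$$\lambda\le c_1/c_0\le c_2/c_1\le c_3/c_2 .$$
It follows that $\|w_{t-1}\|^2=c_2\ge\lambda^2\|w_t\|^2$ and $w_{t-1}^\top Bw_{t-1}=c_3\ge\lambda\|w_{t-1}\|^2$. This completes the induction.

If there are $r$ orthonormal eigenvectors of this kind, then $r\lambda^{2T}\le\|L_T\|^2\le\Lambda N$. This is Item 2. □

### 3.2 Matching a Quadratic Form from a Sample

Cut $[N]$ into intervals of length $\ell$, padding the last with dummy indices. An *$\ell$-sample* $S$ consists of one uniformly random index from each interval, chosen independently.

For $z\in[-1,1]^N$, define $\hat z_u=\ell z_u\mathbf 1[u\in S]$. Then $\mathbb E\hat z=z$. Different intervals are independent, and within an interval the second-moment matrix of $\hat z$ is diagonal with entries at most $\ell$. The covariance of $\hat z$ is thus at most $\ell I$, so every matrix $A$ satisfies
$$\mathbb E\|A(\hat z-z)\|^2\le\ell\|A\|^2. \tag{2}$$

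**Lemma 3.2** (Quadratic step). *For every rational $\xi\in(0,1/10]$ there is a constant $C_\xi$ such that, for every $\ell\ge2$, there is a $(C_\xi\log\ell)$-local procedure with the following properties.*

1. *Given a normalized $M$ and an arbitrary vector, it outputs $Y\succeq0$ with entries in $[-C_\xi,C_\xi]$.*
2. *If the vector is $\hat z$ for some $z\in[-1,1]^N$, then, over the $\ell$-sample,*
$$\mathbb E\big(z^\top Mz-\langle M,Y\rangle\big)_+\le22\xi N .$$

*Proof.* Apply Lemma 3.1 with $T=O_\xi(\log\ell)$, chosen so that $M'=\Pi_UM\Pi_U$ has at most $\xi^2N/\ell$ eigenvalues that are $3\xi$ or larger. We use three functions on $[-1,1]$.

- The ramp $h$ equals $0$ up to $4\xi$, equals $1$ from $5\xi$ on, and is linear in between.
- The polynomial $r$ has rational coefficients, depends only on $\xi$, and satisfies $|r-h|\le\xi$. Let $H_r$ be the sum of the absolute values of its coefficients.
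- The polynomial $p(\lambda)$ is the probability that the average of $d$ independent signs, each of mean $\lambda$, exceeds $3.5\xi$. It takes values in $[0,1]$. By Hoeffding's inequality, some $d=O_\xi(\log\ell)$ gives $p\le\xi/\ell$ on $[-1,3\xi]$ and $p\ge1-\xi$ on $[4\xi,1]$.

On input $\hat z$, the procedure outputs
$$Y=W+gg^\top,\qquad\text{where}\quad g=\mathrm{clip}_{H_r}\big(p(M')\,r(M')\,\Pi_U\hat z\big).$$
Locality and Item 1 are immediate.

For Item 2, let $z'=\Pi_Uz$ and $y=h(M')z'$. Then $\|y\|\le\sqrt N$. Since $M$ is normalized and $\lambda h(\lambda)^2\ge\lambda-5\xi$ on $[-1,1]$,
$$z^\top Mz\ \le\ z'^\top M'z'+2(N-|U|)\ \le\ y^\top M'y+\langle M,W\rangle+6\xi N. \tag{3}$$

It remains to compare $g$ with $y$. The eigenvalue count and $|r|\le2$ give
$$\|p(M')r(M')\|^2\le4\big(\xi^2N/\ell+\xi^2N/\ell^2\big)\le8\xi^2N/\ell .$$
By (2), the vector $p(M')r(M')\Pi_U\hat z$ is within $3\xi\sqrt N$ of $p(M')r(M')z'$ in root mean square. The latter is within $2\xi\sqrt N$ of $r(M')z'$, because $|pr-r|\le2\xi$ on $[-1,1]$.

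The entries of $r(M')z'$ lie in $[-H_r,H_r]$, so clipping does not increase the distance to this vector. Finally, $r(M')z'$ is within $\xi\sqrt N$ of $y$. Altogether,
$$\mathbb E\|g-y\|^2\le36\xi^2N .$$

The vector $g$ is supported on $U$, so
$$y^\top M'y-g^\top Mg\le2\sqrt N\,\|g-y\|+\|g-y\|^2 .$$
The right-hand side is nonnegative and has expectation at most $(12\xi+36\xi^2)N\le16\xi N$. Adding (3) completes the proof. □

### 3.3 Solving the Relaxation

Given a table, join two indices of $[N]=[n]\times D$ if both belong to $S_e\times D$ for some constraint $e$. This graph has degree at most $\Delta s$. We regard $\mu_e$ as an output at any index of $S_e\times D$.

For $\sigma\in\mathbb R^N$, write $\bar\sigma=(1,\sigma)$. An *$H$-witness* is a list $\sigma^1,\dots,\sigma^H\in[-H,H]^N$. Its matrix is
$$\widetilde X=\frac1H\sum_j\bar\sigma^j(\bar\sigma^j)^\top .$$
For instance, the indicator vector of an assignment is a $1$-witness.

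**Theorem 3.3** (Local solver). *Fix $\Gamma$, $\Delta$, integers $P,H\ge1$, and $\zeta>0$. There is a constant $J$ such that, for every $\ell\ge2$, there is an $O(\log\ell)$-local procedure with the following properties. Its input is a table $x$ and* advice*, consisting of $J$ subsets of $[N]$ and $H$ numbers in $[-H,H]$ for each element of each subset.*

1. *For all advice, it outputs a candidate $(X,\mu)$ whose entries are bounded by a constant independent of $n$ and $\ell$.*
2. *Suppose the advice lists the values of a fixed $H$-witness on $J$ independent $\ell$-samples. Then for every family $\mu^*$ of local distributions, with probability at least $0.99$,*
$$\Phi_x(X,\mu)\le\Phi_x(\widetilde X,\mu^*)+\zeta .$$

*Proof.* We use the one-dimensional regret bound of online gradient ascent [Zin03]. Let $J=\gamma^{-2}$, $w_1=0$ and $w_{t+1}=\mathrm{clip}_R(w_t+\gamma g_t)$, where $|g_t|\le G$. Every $w\in[-R,R]$ satisfies
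$$(w_{t+1}-w)^2\le(w_t-w)^2-2\gamma g_t(w-w_t)+\gamma^2G^2 .$$
Summing over $t$ gives
$$\frac1J\sum_{t=1}^Jg_t(w-w_t)\le\frac\gamma2(R^2+G^2). \tag{4}$$

**The algorithm.** Put $\omega=\Delta sP$. Choose a rational $\xi\le1/10$ with $88H^2\omega\xi|D|\le\zeta/200$. The step size $\gamma$, the reciprocal of an integer, is chosen last.

The algorithm maintains a vector $b_t\in[-H,H]^N$ and, for each constraint $e$, a symmetric matrix $A_e^t$ of the same shape as $X[e]$ with entries in $[-P,P]$. All of these start at zero. They define the quadratic polynomial
$$Q_t(\sigma)=\sum_e\big\langle A_e^t,(\bar\sigma\bar\sigma^\top)[e]\big\rangle .$$
Let $M_t$ be the symmetric matrix of its quadratic part. Then $M_t/\omega$ is normalized, and the entries of $\nabla Q_t(b_t)$ are at most $2\omega H$ in absolute value. Round $t=1,\dots,J$ has four steps.

1. For each $e$, let $a_e^t$ be the first assignment minimizing $\mathbf 1[a\text{ violates }e]+\langle A_e^t,\phi(a)\phi(a)^\top\rangle$.
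2. For each $j\le H$, run Lemma 3.2 on $M_t/\omega$ and the sampled version of $(\sigma^j-b_t)/2H$, computed from the $t$-th part of the advice. Let $Y_t$ be $4H^2$ times the average of the $H$ outputs.
3. Set $X^t=\bar b_t\bar b_t^\top+Y_t$, where $Y_t$ is padded with zeros in row and column $0$.
4. Update
$$A_e^{t+1}=\mathrm{clip}_P\Big(A_e^t+\gamma\big(\phi(a_e^t)\phi(a_e^t)^\top-X^t[e]\big)\Big),\qquad b_{t+1}=\mathrm{clip}_H\big(b_t+\gamma\nabla Q_t(b_t)\big).$$

The output $X$ is the average of the matrices $X^t$, and $\mu_e$ is the empirical distribution of $a_e^1,\dots,a_e^J$.

Each round is $O(\log\ell)$-local and there are constantly many rounds. For all advice, $X^t\succeq0$, $X^t_{00}=1$, and the entries of $X^t$ are bounded by $H^2(1+4C_\xi)$. This proves Item 1. The bound does not involve $\gamma$, and neither do the constants in the $O(\gamma)$ terms below.

**Comparing with the witness.** Let $\sigma^{\rm av}$ be the average of the $\sigma^j$. Expanding $Q_t$ around $b_t$ gives
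$$\sum_e\langle A_e^t,\widetilde X[e]-X^t[e]\rangle=\nabla Q_t(b_t)^\top(\sigma^{\rm av}-b_t)+E_t,$$
where
$$E_t=\frac1H\sum_j(\sigma^j-b_t)^\top M_t(\sigma^j-b_t)-\langle M_t,Y_t\rangle .$$
The $t$-th sample is independent of $M_t$ and $b_t$. By Lemma 3.2 and $N\le|D|m$,
$$\mathbb E(E_t)_+\le88H^2\omega\xi N\le\zeta m/200 .$$
By Markov's inequality, the average of the $E_t$ is at most $\zeta m/2$ with probability at least $0.99$. On this event, applying (4) to each coordinate of $b_t$ gives
$$\frac1J\sum_t\sum_e\langle A_e^t,\widetilde X[e]-X^t[e]\rangle\le\big(\zeta/2+O(\gamma)\big)m. \tag{5}$$

**The penalized cost.** For any matrix $Z$, the quantity $P\|Z\|_1$ is the maximum of $\langle A,Z\rangle$ over matrices $A$ with entries in $[-P,P]$. Apply (4) to each entry of each $A_e^t$, then use the minimality in Step 1, and finally use (5):
$$\begin{aligned}
m\,\Phi_x(X,\mu)&\le\frac1J\sum_{t,e}\Big(\mathbf 1[a_e^t\text{ violates }e]+\big\langle A_e^t,\phi(a_e^t)\phi(a_e^t)^\top-X^t[e]\big\rangle\Big)+O(\gamma)m\\
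&\le\frac1J\sum_{t,e}\Big(\mathrm{viol}(\mu_e^*)+\big\langle A_e^t,\mathrm{Mom}(\mu_e^*)-X^t[e]\big\rangle\Big)+O(\gamma)m\\
&\le m\,\Phi_x(\widetilde X,\mu^*)+\big(\zeta/2+O(\gamma)\big)m .
\end{aligned}$$
A sufficiently small constant $\gamma$ gives Item 2. □

**Remark 3.4** (Running time). Suppose the advice values lie in a fixed finite set of rationals. The algorithm only adds, multiplies and compares rationals, so it can be run exactly. The numbers in a round share a common denominator, and each round multiplies their bit length by $O(\log\ell)$. A ball of radius $O(\log\ell)$ has $\ell^{O(1)}$ indices. Hence $X[e]$ and $\mu_e$ can be computed with $\ell^{O(1)}$ queries to the table and the advice, in time $\ell^{O(1)}\mathrm{polylog}\,n$.

## 4 Noisy IPPs for the Basic SDP

**Theorem 4.1** (Noisy IPP for the basic SDP). *For every $\Gamma$, $\Delta$ and $\varepsilon>0$, there is $\eta_b>0$ such that the following holds for all rational $\theta\in[0,1]$ and all integers $2\le\ell\le n$. The promise problem*
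$$\text{yes: }\ \mathsf{sdp}(x)\le\theta,\qquad\text{no: }\ \mathsf{sdp}(x)\ge\theta+\varepsilon$$
*has an $\eta_b$-noisy IPP consisting of one prover message of $O(n\log\ell/\ell)$ bits. The verifier makes $\ell^{O(1)}$ queries and, given random access to the message, runs in time $\ell^{O(1)}\mathrm{polylog}\,n$. The honest prover runs in time $\mathrm{poly}(n)$. All implied constants depend only on $\Gamma,\Delta,\varepsilon$.*

*Proof.* We may assume $\varepsilon$ is rational. Let $\zeta=\varepsilon/10$ and take $P$ from Lemma 2.4. Choose $\eta_b$ so that $\nu=100(k+2)\eta_b$ satisfies
$$2k\Delta\nu\le\zeta\qquad\text{and}\qquad4\nu(1+2Ps^2)\le\zeta .$$
By Markov's inequality, each party's table differs from $x$ in at most $\nu m$ entries, except with probability $0.01$.

**From an SDP solution to a witness.** Suppose $X^*\succeq0$ has $X^*_{00}=1$ and diagonal entries at most $1$. The Schur complement of $X^*_{00}$ is positive semidefinite, so there is a Gaussian vector $\sigma$ with $\mathbb E[\bar\sigma\bar\sigma^\top]=X^*$.

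Draw $H$ independent copies of $\sigma$, and round each coordinate to the nearest multiple of $1/H$ in $[-H,H]$. This gives an $H$-witness. Each product of two coordinates of $\bar\sigma$ has variance at most $3$, and the mean square rounding error of a coordinate tends to zero uniformly as $H$ grows. We can therefore fix a constant $H$ such that, for all $u,v$,
$$\mathbb E\big|\widetilde X_{uv}-X^*_{uv}\big|\le\frac{\zeta}{200Ps^2}. \tag{6}$$
Carrying out this step in polynomial time with finite precision changes the bound by at most a factor of two.

**The protocol.** Take $J$ from Theorem 3.3.

1. The prover solves the basic SDP of $x^{\mathcal P}$ to within $\zeta$, obtaining $(X^*,\mu^*)$. It sets to zero the rows and columns of variables that occur in no constraint, so that all entries of $X^*$ lie in $[-1,1]$.
2. The prover draws an $H$-witness as above and $J$ independent $\ell$-samples. For every sample and every interval, it sends the position of the chosen index and the $H$ witness values there.
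3. The verifier reads the message as advice, replacing malformed fields by default values. By Theorem 3.3, the advice and $x^{\mathcal V}$ define a candidate $(X,\mu)$.
4. The verifier estimates $\Phi_{x^{\mathcal V}}(X,\mu)$ by evaluating the terms of constantly many random slots, counting a slot that is not a constraint as zero. It accepts if the estimate is at most $\theta+6\zeta$.

Every term of $\Phi$ is bounded by a constant, whatever the message. So constantly many slots suffice for the estimate to be within $\zeta$ with probability $0.99$.

**Completeness.** Let $\mathsf{sdp}(x)\le\theta$, and fix two views that are within $\nu m$ entries of $x$. By Lemma 2.4, the prover's solution has cost at most $\theta+2\zeta$ on $x^{\mathcal P}$.

At most $4\nu m$ constraints of $x^{\mathcal V}$ do not appear identically in $x^{\mathcal P}$. Define $\mu^*_e$ arbitrarily for these. Each contributes at most $1+2Ps^2$ to the sum defining $\Phi$, so
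$$\Phi_{x^{\mathcal V}}(X^*,\mu^*)\le\theta+3\zeta .$$

The view $x^{\mathcal V}$ was fixed before the prover tossed its coins. By (6) and Markov's inequality, $\Phi_{x^{\mathcal V}}(\widetilde X,\mu^*)\le\theta+4\zeta$ with probability at least $0.99$. By Theorem 3.3, we then have $\Phi_{x^{\mathcal V}}(X,\mu)\le\theta+5\zeta$ with probability at least $0.99$. Accounting also for the two views and the estimate, the verifier accepts with probability at least $0.95$.

**Soundness.** Let $\mathsf{sdp}(x)\ge\theta+10\zeta$. With probability at least $0.99$, Lemma 2.4 gives $\mathsf{sdp}(x^{\mathcal V})\ge\theta+9\zeta$. Every message defines a candidate, so by the same lemma every message has $\Phi_{x^{\mathcal V}}(X,\mu)\ge\theta+8\zeta$. The verifier rejects with probability at least $0.98$. This holds even if the prover sees $x^{\mathcal V}$.

**Complexities.** The message has $J\lceil N/\ell\rceil$ fields of $O(\log\ell)$ bits each. The verifier's bounds follow from Remark 3.4. The prover solves one SDP to constant accuracy and samples from it. □

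**Corollary 4.2** (Max-Cut). *For every $\Delta$ there is $\eta_b>0$ such that, for every rational $c\in[1/2,1]$, the following problem on $\Delta$-regular graphs has an $\eta_b$-noisy IPP with the complexities of Theorem 4.1. Accept if some cut contains at least a $c$ fraction of the edges, and reject if every cut contains at most a $0.878c$ fraction.*

*Proof.* Take the template $\{\ne\}$ on $\{0,1\}$. The graph has $m/2$ edges, so a yes-instance has $\mathsf{sdp}(x)\le(1-c)/2$. By [GW95], some cut contains at least a $0.8785\,(1-2\,\mathsf{sdp}(x))$ fraction of the edges. A no-instance therefore has $\mathsf{sdp}(x)\ge(1-c)/2+10^{-4}$. □

## 5 A Dichotomy for Satisfiability

**Theorem 5.1** (Dichotomy). *Let $\Gamma$ be a template.*

1. *Suppose $\Gamma$ has bounded width. For all $\Delta$ and $\varepsilon>0$, there are $\eta_b,\gamma>0$ such that $\mathsf{SAT}(\Gamma,\Delta)$ has a one-message $(\varepsilon,\eta_b)$-noisy IPP with a polynomial-time prover. Its query complexity, communication and verification time are $O(n^{1-\gamma})$.*
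2. *Suppose $\Gamma$ does not have bounded width. There are $\Delta$ and $\varepsilon>0$ such that, for every constant $\eta_b>0$, every $(\varepsilon,\eta_b)$-noisy IPP for $\mathsf{SAT}(\Gamma,\Delta)$ with $q$ queries and $\mathsf{cc}$ bits of communication has $q+\mathsf{cc}=\Omega(n)$.*

*Item 2 holds even if corrupted entries take independent uniformly random values, the honest prover has the clean input, and both parties are computationally unbounded.*

### 5.1 Templates of Bounded Width

We use the robust satisfiability theorem of Barto and Kozik.

**Theorem 5.2** ([BK16]). *Let $\Gamma$ have bounded width. For every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If the basic SDP of an instance has a solution violating at most an $\varepsilon'$ fraction of the constraints, then some assignment violates at most an $\varepsilon$ fraction of them.*

*Proof of Theorem 5.1, Item 1.* A satisfiable table has $\mathsf{sdp}(x)=0$. An $\varepsilon$-far table has more than $\varepsilon m$ constraints, and every assignment violates more than an $\varepsilon$ fraction of them. By Theorem 5.2, it has $\mathsf{sdp}(x)\ge\varepsilon\varepsilon'$. Apply Theorem 4.1 with $\theta=0$, accuracy $\varepsilon\varepsilon'$, and $\ell$ a sufficiently small power of $n$. □

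### 5.2 Hard Instances

For the rest of this section, $\Gamma$ does not have bounded width. A *primitive positive formula* is an existentially quantified conjunction of relations of $\Gamma$ and equalities. By the characterization of bounded width, $\Gamma$ pp-constructs linear equations over some prime field. We use this fact in the following explicit form.

**Theorem 5.3** ([BK14, BOP18]; see [BKW17]). *There are a prime $p$, an integer $\kappa$, maps $f:\mathbb Z_p\to D^\kappa$ and $g:D^\kappa\to\mathbb Z_p$, and primitive positive formulas $\varphi_b$ for $b\in\mathbb Z_p$, each with $3\kappa$ free variables, such that:*

- *$\alpha_1+\alpha_2+\alpha_3=b$ implies $\varphi_b(f(\alpha_1),f(\alpha_2),f(\alpha_3))$;*
- *$\varphi_b(a_1,a_2,a_3)$ implies $g(a_1)+g(a_2)+g(a_3)=b$.*

We also need the standard sparse systems obtained from random bipartite expanders, as in [BOT02]. For every constant $C$ and all large $n_0$, there is a bounded-degree system of $m_0=Cn_0$ triples from $[n_0]$ with the following property. For some constant $\beta>0$, every nonempty set of at most $\beta m_0$ triples covers some element exactly once. Consequently, for uniform $w\in\mathbb Z_p^{n_0}$, any $\beta m_0$ of the sums $w_{j_1}+w_{j_2}+w_{j_3}$ are independent and uniform.

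Let $\lambda=\lceil\log_2p\rceil$. We view a string $u\in\{0,1\}^{\lambda m_0}$ as a list of $m_0$ blocks $u_i\in\{0,\dots,2^\lambda-1\}$. A random string is *$d$-wise uniform* if any $d$ of its bits are independent and uniform.

**Lemma 5.4** (Hard instances). *There are constants $\Delta$ and $\varepsilon>0$ such that, for all large $n$, there are $m_0,d=\Theta(n)$ and tables $x(u)$ on $n$ variables, indexed by $u\in\{0,1\}^{\lambda m_0}$, with the following properties.*

1. *There are $m_0$ disjoint, equally long lists of constantly many $\mathsf{rel}$ entries. The $i$-th list is a function of $u_i$, and this function does not depend on $i$ or $n$. All other entries are independent of $u$.*
2. *There is a $2d$-wise uniform multiset $\mathcal Y$ of strings $y$ for which $x(y)$ is satisfiable.*
3. *There is a $2d$-wise uniform set $\mathcal N$ of strings $u$ for which $x(u)$ is $2\varepsilon$-far.*

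*Proof.* Take a system of triples as above, and divide the triples into $n_0$ batches of size $C$. The instance has two kinds of *shared* variables:

- a variable $[j,h]$ for each $j\in[n_0]$ and each nonconstant $h:\mathbb Z_p\to D$;
- a variable $[B,c]$ for each batch $B$ and each $c\in D$.

Choose $C$ so large that the shared variables have at most $e^{m_0/16}$ assignments.

**The gadgets.** Fix the $i$-th triple $(j_1,j_2,j_3)$, its batch $B$, and $b\in\mathbb Z_p$. Let $\Omega_b=\{\alpha\in\mathbb Z_p^3:\alpha_1+\alpha_2+\alpha_3=b\}$. We associate a variable with each function $h:\Omega_b\to D$.

- If $h$ is the constant $c$, its variable is $[B,c]$.
- If $h(\alpha)=h'(\alpha_r)$ for a nonconstant $h'$, its variable is $[j_r,h']$.
- Otherwise it receives a new variable, private to $(i,b)$.

This is well defined because any two coordinates of $\Omega_b$ take all pairs of values. Gadget $(i,b)$ applies a relation $R\in\Gamma$ to the variables of $h_1,\dots,h_t$ whenever $(h_1(\alpha),\dots,h_t(\alpha))\in R$ for all $\alpha\in\Omega_b$.

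Give every constraint of every gadget its own slot, and fill in the $\mathsf{var}$ and $\mathsf{inc}$ entries once and for all. The degree is bounded by a constant $\Delta$. Choose $n_0=\Theta(n)$ so that at most $n$ variables are used, and pad with unused variables and empty slots.

In $x(u)$, gadget $(i,u_i)$ is switched on if $u_i<p$. All other gadgets are switched off by setting their $\mathsf{rel}$ entries to $\bot$. This gives Item 1.

**Satisfiable tables.** Choose $w\in\mathbb Z_p^{n_0}$ and $u$ uniformly. Obtain $y$ from $u$ by replacing every block $u_i<p$ with the sum of $w$ over the $i$-th triple. Any $\beta m_0$ blocks of $y$ are independent and uniform.

Assign $h(w_j)$ to $[j,h]$ and $c$ to $[B,c]$. In a gadget that is switched on, assign $h(w_{j_1},w_{j_2},w_{j_3})$ to the private variable of $h$. This satisfies $x(y)$, which gives Item 2 for any $d\le\beta m_0/2$.

**Far tables.** Fix an assignment to the shared variables and a triple $i$. We claim that the assignment extends to satisfy gadget $(i,b)$ for at most one $b$.

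For $r=1,2,3$, the $\kappa$ components of the map $\alpha\mapsto f(\alpha_r)$ correspond to shared variables that do not depend on $b$. Let $a_r\in D^\kappa$ list their values.

Suppose an extension satisfies gadget $(i,b)$. For each $\alpha\in\Omega_b$, choose values of the quantified variables that witness $\varphi_b(f(\alpha_1),f(\alpha_2),f(\alpha_3))$. Each variable of $\varphi_b$ thereby becomes a function on $\Omega_b$. Every relational atom becomes a constraint of the gadget, and every equality atom compares two identical functions. So the extension witnesses $\varphi_b(a_1,a_2,a_3)$, and $b=g(a_1)+g(a_2)+g(a_3)$. This proves the claim.

Now let $u$ be uniform. Independently for each $i$, with probability at least $(p-1)/2^\lambda\ge1/2$, block $u_i$ switches on a gadget to which the fixed assignment does not extend. By Hoeffding's inequality, this happens for at least $m_0/4$ blocks, except with probability $e^{-m_0/8}$.

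Take a union bound over the assignments to the shared variables. For all but an $e^{-m_0/16}$ fraction of the strings $u$, every assignment violates at least $m_0/4$ constraints of $x(u)$. At least $m_0/8$ entries of such a table must change before it becomes satisfiable, so it is $2\varepsilon$-far for a constant $\varepsilon>0$.

Let $d$ be a sufficiently small constant multiple of $m_0$. By the Gilbert–Varshamov bound, there is a binary linear code of length $\lambda m_0$ with dual distance above $2d$ and fewer than $e^{m_0/16}$ words. All its cosets are $2d$-wise uniform. By a union bound, one of them contains no exceptional string. This gives Item 3. □

### 5.3 The Lower Bound

For a function $F$ on the Boolean cube, let $T_\rho F(u)$ be the expected value of $F$ after each bit of $u$ is flipped independently with probability $(1-\rho)/2$. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

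**Theorem 5.5** ([PP26, Main Theorem 1]). *There are absolute constants $c_1,c_2>0$ such that the following holds. Let $d\ge1$, and let $\mathcal N$ and $\mathcal Y$ be $2d$-wise uniform multisets of strings of the same length. For each $y\in\mathcal Y$, let $F_y$ be a polynomial of degree at most $d$ with values in $[0,1]$ on $\mathcal N$. Suppose that $\mathbb E_{y\in\mathcal Y}[T_\rho F_y(y)]\le-\delta$ for some $\rho\in(0,1)$ and $\delta>0$. Then the matrix $(F_y(u))_{u\in\mathcal N,\,y\in\mathcal Y}$ has nonnegative rank at least*
$$\frac\delta{c_2}\exp\Big(c_1d\,(1-\sqrt\rho)^{3/2}\Big).$$

*Proof of Theorem 5.1, Item 2.* Take the instances of Lemma 5.4 and a noisy IPP for them. If $q>d/\lambda$ we are done, so assume $q\le d/\lambda$. Let $\eta=\min(\eta_b,\varepsilon/12)$, and let corrupted entries take independent uniform values. We use completeness at rate $\eta$ and soundness at rate $0$.

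**Splitting the noise.** Let $Q$ be the stochastic matrix that maps a block $u_i$ to the distribution of its list of $\mathsf{rel}$ entries after noise of rate $\eta$. It has constant size and strictly positive entries. Let $Z_\rho$ be the stochastic matrix that flips each bit of a block with probability $(1-\rho)/2$.

The matrix $Q'=Z_\rho^{-1}Q$ has row sums $1$ and tends to $Q$ as $\rho\to1$. Fix a constant $\rho<1$ for which $0\le Q'\le2Q$ entrywise.

Define a random table $x'(u)$ by drawing the $i$-th list from row $u_i$ of $Q'$, independently for each $i$, and applying noise of rate $\eta$ to all other entries. It has two properties.

- If $u$ is obtained by flipping each bit of $y$ with probability $(1-\rho)/2$, then $x'(u)$ is distributed exactly as a view of $x(y)$ at noise rate $\eta$.
- Each entry of $x'(u)$ differs from that of $x(u)$ with probability at most $2\eta$. By Markov's inequality, for $u\in\mathcal N$ the table $x'(u)$ is $\varepsilon$-far with probability at least $5/6$.

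**The polynomials.** For a prover strategy $\pi$, let $\mathrm{acc}(\pi,u)$ be the probability that the verifier accepts when it interacts with $\pi$ and its table is $x'(u)$. Let $\pi_y$ be the randomized strategy of the honest prover on input $x(y)$ at rate $\eta$, including the generation of its own view. Define
$$F_y(u)=\tfrac12-\mathrm{acc}(\pi_y,u).$$

Once the randomness of $\pi_y$ and the verifier's coins are fixed, the verifier is a decision tree of depth $q$. The probability of reaching a given leaf depends on at most $q$ blocks of $u$. Hence $F_y$ has degree at most $\lambda q\le d$.

By completeness at rate $\eta$, we have $T_\rho F_y(y)\le\frac12-\frac23=-\frac16$ for every $y\in\mathcal Y$. By soundness at rate $0$, every strategy $\pi$ satisfies
$$\mathrm{acc}(\pi,u)\le\tfrac13+\tfrac16=\tfrac12\qquad\text{for all }u\in\mathcal N. \tag{7}$$
So $F_y$ takes values in $[0,1]$ on $\mathcal N$. By Theorem 5.5, the matrix $(F_y(u))$ has nonnegative rank $2^{\Omega(n)}$.

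**The factorization.** We bound this rank using the sequence form of a game [KMvS94]. Represent the transcripts by a binary tree of depth $O(\mathsf{cc})$, in which each inner node belongs to one party.

For a leaf $\tau$, let $V_\tau(u)$ be the probability that the verifier, given $x'(u)$ and the prover's bits in $\tau$, sends its own bits of $\tau$ and accepts. Set $V_h=V_{h0}+V_{h1}$ at verifier nodes and $V_h=\max(V_{h0},V_{h1})$ at prover nodes. Then $V_{\rm root}(u)=\max_\pi\mathrm{acc}(\pi,u)$.

Let $\alpha_h(y)$ be the probability that $\pi_y$ sends the prover's bits in $h$ when given the verifier's bits in $h$. At a verifier node $\alpha_{h0}=\alpha_{h1}=\alpha_h$, and at a prover node $\alpha_{h0}+\alpha_{h1}=\alpha_h$. Also $\mathrm{acc}(\pi_y,u)=\sum_\tau\alpha_\tau(y)V_\tau(u)$. Telescoping down the tree gives
$$F_y(u)=\Big(\tfrac12-V_{\rm root}(u)\Big)+\sum_{\text{prover nodes }h}\ \sum_{a\in\{0,1\}}\alpha_{ha}(y)\,\big(V_h(u)-V_{ha}(u)\big).$$

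Every term is a nonnegative matrix of rank at most one; for the first term this is (7). There are $2^{O(\mathsf{cc})}$ terms, so $\mathsf{cc}=\Omega(n)$. □

## A Repairing SDP Solutions

We prove Lemma 2.4. Implied constants depend only on $\Gamma$.

**A change of basis.** Let $f_0=1,f_1,\dots,f_{|D|-1}$ be an orthonormal basis of the functions on $D$ under the uniform distribution. Replace $\phi(a)$ by the vector consisting of $1$ and the numbers $f_i(a_v)$ for $v\in S_e$ and $i\ge1$.

Each of these two vectors is a linear image of the other. Both maps fix coordinate $0$, and compute the coordinates of a variable from coordinate $0$ and that variable's own coordinates. Applied to the whole matrix $X$, they preserve positive semidefiniteness and feasibility, and they increase each error $\|X[e]-\mathrm{Mom}(\mu_e)\|_1$ by at most a constant factor. We may therefore work in the new basis, where the uniform distribution has the identity as its moment matrix.

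To *reset* a variable, replace its rows and columns of $X$ by those of the identity, and resample it uniformly and independently in every $\mu_e$. This preserves $X\succeq0$ and increases no error.

**Item 1.** Start from an optimal solution for $x$. At most $2\nu m$ constraints of $x'$ are new. Reset their variables and give these constraints the uniform distribution. The result is feasible for $x'$. At most $2k\Delta\nu m$ constraints contain a reset variable, so $\mathsf{sdp}(x')\le\mathsf{sdp}(x)+2k\Delta\nu$. The other direction is symmetric.

**Item 2.** We may assume $\Phi_x(X,\mu)\le1$. Let $\tau>0$ be a small constant. Only $O(m/(P\tau))$ constraints have error above $\tau$. Reset all their variables. Now every error is at most $\tau$, and the cost has grown by $O(\Delta/(P\tau))$.

In the moment matrix of any distribution, the diagonal block of a variable is determined by row $0$:
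$$X_{(v,i),(v,j)}=\mathbf 1[i=j]+\sum_{l\ge1}\mathbb E[f_if_jf_l]\,X_{0,(v,l)} .$$
For every variable that occurs in a constraint, overwrite its diagonal block using this formula. Call the result $X'$. The change is block diagonal with entries $O(\tau)$, so $X'\succeq-O(\tau)I$.

For a constraint $e$, let $E=X'[e]-\mathrm{Mom}(\mu_e)$. Let $\psi_e$ be the signed measure on $D^{S_e}$ whose density with respect to the uniform distribution is
$$\sum_{v,\ i\ge1}E_{0,(v,i)}f_i(a_v)+\sum_{u<v,\ i,j\ge1}E_{(u,i),(v,j)}f_i(a_u)f_j(a_v).$$
It has total mass zero, and its density is $O(\tau)$ in absolute value. By orthonormality and the formula for the diagonal blocks, its moment matrix is exactly $E$.

Choose $t=O(\tau)$ that bounds both the absolute values of these densities and the negative part of the spectrum of $X'$. Then $(1-t)X'+tI$ is positive semidefinite, and each
$$(1-t)(\mu_e+\psi_e)+t\cdot\mathrm{Uniform}$$
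is a probability distribution. Together they form a feasible candidate of cost at most
$$\Phi_x(X,\mu)+O\big(\Delta/(P\tau)\big)+O(\tau).$$
Choosing first $\tau$ small and then $P$ large makes the excess at most $\zeta$. □
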